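# Factoring Linear Operators into Averaged Operators via Scaled Relative Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositions of averaged operators underlie many fixed-point methods. Huang, Ryu, and Yin (arXiv:1912.01593) showed that the scaled relative graph of the compositions with coefficients $\theta_1,\theta_2$ is the region inside a Cartesian oval. In this paper, we ask whether every operator whose scaled relative graph lies in this region is such a composition. The answer is yes for matrices. It is also yes for bounded linear operators unless $\theta_1=\theta_2>1/2$, in which case every infinite-dimensional Hilbert space carries a counterexample. As a consequence, a product of linear averaged operators can be refactored with its coefficients permuted, or spread out in the sense of majorization. For nonlinear operators, and for three or more factors, the answer is no for every choice of coefficients.

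## 1. Introduction

Ogura and Yamada [13] found an averagedness coefficient for the composition of two averaged operators, and Combettes and Yamada [2] treated longer compositions. Huang, Ryu, and Yin [7] proved that the coefficient for two operators is tight. Their tool was the *scaled relative graph* (SRG) of Ryu, Hannah, and Yin [16], a subset of the complex plane that records how an operator stretches and turns differences of points. They showed that the SRG of the class of compositions is bounded by a Cartesian oval.

For a single averaged operator, the SRG gives an exact test: an operator is $\theta$-averaged if and only if its SRG lies in a certain disk. The oval, on the other hand, is only known to give a necessary condition. If the SRG of $T$ lies inside it, then the action of $T$ on each pair of points can be split into two averaged steps. A factorization of $T$ requires these splittings to be consistent over all pairs.

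In this paper, we determine when the condition is sufficient. Section 2 collects notation and known facts. Section 3 settles the case of a linear operator and two factors. Section 4 shows that neither linearity nor the restriction to two factors can be dropped.

### 1.1. Contribution and prior work

Our main contribution is the factorization criterion of Theorem 1 and its consequence, Corollary 2. Theorems 2, 3, and 4 show that each hypothesis of the criterion is needed.

The closest work is [7], which provides the "only if" part of Theorem 1. Further composition results appear in [6, 10, 16]. All of these pass from the factors to the product. It was observed in [16] that SRGs of operator classes commute under composition, given an arc property. Corollary 2 shows that, for linear averaged operators, the classes themselves commute.

Factorization criteria are known for other kinds of factors, such as accretive matrices [1], two orthogonal projections (Crimmins' criterion $T^2=TT^*T$, see [3]), and two positive contractions [11]. We are not aware of one for averaged factors.

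Several of our tools are borrowed. Applying the Fejér–Riesz theorem after the substitution $s=\omega^2$ is a standard way to represent polynomials that are positive on a half-line; see [4] for the matrix representation. In finite dimensions, this step is also related to the description of the ellipsoids inside a sum of two ellipsoids [9]. The passage from $T$ to $T^*$ follows Pates [14], and the coordinates of Section 4 are a variant of the Beltrami–Klein coordinates of [8, 14].

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space and linear operators are bounded. A complex Hilbert space with Hermitian product $(\cdot,\cdot)$, linear in the first argument, is regarded as a real one with $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot,\cdot)$.

An operator is $\theta$-averaged if it equals $(1-\theta)I+\theta U$ with $U$ nonexpansive. Write $\mathcal N_\theta$ for the class of these operators and $\mathcal N^{\rm lin}_\theta$ for the linear ones on $\mathcal H$, with $\mathcal N^{\rm lin}_0=\{I\}$. Products of sets are taken elementwise. To a coefficient $\theta_k$ we associate
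$$
c_k=1-\theta_k,\qquad p_k=1-2\theta_k=c_k^2-\theta_k^2,\qquad \alpha_k=\theta_k/c_k .
$$

### 2.1. Scaled relative graph

The SRG of $T\colon\mathcal H\to\mathcal H$ is
$$
\mathcal G(T)=\left\{\frac{\|Tx-Ty\|}{\|x-y\|}e^{\pm i\angle(Tx-Ty,\,x-y)}\ \middle|\ x\ne y\right\},
$$
and the SRG of a class is the union of the SRGs of its members. Let $\mathrm{Disk}(\theta)=\{z\in\mathbb C\mid |z-(1-\theta)|\le\theta\}$. Then $T\in\mathcal N_\theta$ if and only if $\mathcal G(T)\subseteq\mathrm{Disk}(\theta)$ [16].

**Fact 1** (Theorem 1 of [7]). *Let $\theta_1,\theta_2\in(0,1)$ and $\Omega=\mathrm{Disk}(\theta_1)\mathrm{Disk}(\theta_2)$. Then $\mathcal G(\mathcal N_{\theta_1}\mathcal N_{\theta_2})=\Omega$, and $\Omega$ is bounded by the outer curve of $f=0$, where*
$$
f(z)=|1-z|^2+\alpha_1\alpha_2(1-|z|)^2-(\alpha_1+\alpha_2)(1-|z|^2).
$$
*In particular, $\mathbb C\setminus\Omega$ is connected, $f>0$ on it, and $f=0$ on $\partial\Omega$.*

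Here $f=0$ is the polar equation of [7] divided by $c_1c_2$.

For linear $T$ and $x\ne0$, let $z_x=(\|Tx\|/\|x\|)e^{i\angle(Tx,x)}$. A *circle function* is a function $q(z)=\kappa_2|z|^2+\kappa_1\operatorname{Re}z+\kappa_0$ with real coefficients. Define
$$
q[T]=\kappa_2T^*T+\kappa_1(T+T^*)/2+\kappa_0I .
$$
Then $\langle q[T]x,x\rangle=q(z_x)\|x\|^2$. Hence $q[T]\succeq0$ if and only if $q\ge0$ on $\mathcal G(T)$.

### 2.2. Spectral factorization

Let $\mathcal E$ be a complex Hilbert space. A polynomial $R$ whose coefficients are linear operators on $\mathcal E$ is *outer* if $R\,H^2(\mathcal E)$ is a dense subspace of the Hardy space $H^2(\mathcal F)$ for some closed subspace $\mathcal F\subseteq\mathcal E$.

**Fact 2** (Rosenblum [15]; Theorem 2.1 and the end of Section 2 of [5]). *If $Q(w)=\sum_{j=-d}^dQ_jw^j\succeq0$ for $|w|=1$, then there is a unique outer polynomial $R$ of degree at most $d$ with $R(0)\succeq0$ and $Q(w)=R(w)^*R(w)$ for $|w|=1$.*

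We need the following version on the imaginary axis.

**Lemma 1.** *Let $P(\lambda)=I+P_1\lambda+\dots+P_{2d}\lambda^{2d}$ satisfy $P(i\omega)\succeq0$ for $\omega\in\mathbb R$. Then there is $G(\lambda)=I+G_1\lambda+\dots+G_d\lambda^d$ with $P(i\omega)=G(i\omega)^*G(i\omega)$ and the following properties. If $P_{2d}$ is invertible, so is $G_d$. If $\mathcal E$ is the complexification of $\mathcal H$ and the $P_j$ are real, so are the $G_j$.*

*Proof.* Apply Fact 2 to
$$
Q(w)=\Big(\frac{(1+w)^2}{4w}\Big)^dP\Big(\frac{1-w}{1+w}\Big),
$$
which satisfies $Q(1)=I$ and $Q(-1)=(-1)^dP_{2d}$. For $|w|<1$, the operator $R(w)\colon\mathcal E\to\mathcal F$ has dense range. If $R(\pm1)$ is bounded below, it is therefore a norm limit of invertible operators with uniformly bounded inverses, and so it is invertible. Thus $R(1)$ is unitary onto $\mathcal F$, and $R(-1)$ is invertible when $P_{2d}$ is. Take
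$$
G(\lambda)=(1+\lambda)^dR(1)^*R\Big(\frac{1-\lambda}{1+\lambda}\Big),
$$
for which $G_d=R(1)^*R(-1)$. If the $P_j$ are real, conjugating the coefficients of $R$ gives another polynomial as in Fact 2, so $R$ is real by uniqueness. ∎

## 3. Factorization of linear operators into two averaged operators

In this section, we show that the oval identifies the linear operators that factor, with one exception.

**Theorem 1.** *Let $\theta_1,\theta_2\in(0,1)$. If $\theta_1=\theta_2>1/2$, assume $\dim\mathcal H<\infty$. Then every linear operator $T$ on $\mathcal H$ satisfies*
$$
T\in\mathcal N^{\rm lin}_{\theta_1}\mathcal N^{\rm lin}_{\theta_2}
\quad\Longleftrightarrow\quad
\mathcal G(T)\subseteq\mathrm{Disk}(\theta_1)\mathrm{Disk}(\theta_2).
$$

**Theorem 2.** *Let $\theta\in(1/2,1)$ and $\dim\mathcal H=\infty$. There is a linear operator $T$ on $\mathcal H$ with $\mathcal G(T)\subseteq\mathrm{Disk}(\theta)\mathrm{Disk}(\theta)$ that is not a composition of two $\theta$-averaged operators on $\mathcal H$, linear or not.*

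In the exceptional case, the oval is a limaçon whose inner loop meets the outer curve. Firmly nonexpansive factors, for which $\theta_1=\theta_2=1/2$, are not exceptional.

**Corollary 1.** *A linear operator $T$ is a product of two linear firmly nonexpansive operators if and only if*
$$
2\|Tx\|^2\le\langle Tx,x\rangle+\|Tx\|\|x\|\qquad\text{for all }x\in\mathcal H.
$$

Recall that $\alpha'\in\mathbb R^m$ *majorizes* $\alpha\in\mathbb R^m$ if, for every $j$, the sum of the $j$ largest entries of $\alpha'$ is at least that of $\alpha$, with equality for $j=m$.

**Corollary 2.** *Let $\theta_k,\theta_k'\in[0,1)$ for $k=1,\dots,m$. If $\big(\theta_k'/(1-\theta_k')\big)_k$ majorizes $\big(\theta_k/(1-\theta_k)\big)_k$, then on every Hilbert space*
$$
\mathcal N^{\rm lin}_{\theta_1}\cdots\mathcal N^{\rm lin}_{\theta_m}\subseteq\mathcal N^{\rm lin}_{\theta_1'}\cdots\mathcal N^{\rm lin}_{\theta_m'}.
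$$
*In particular, the product class does not depend on the order of the coefficients.*

The extreme case $\theta_2'=\dots=\theta_m'=0$ is the composition theorem of [2, 13] for linear operators. With coefficients $1/2$ and $\gamma/(2\beta)$, the corollary says that linear forward-backward operators and linear backward-forward operators, with cocoercivity constant $\beta$ and stepsize $\gamma\in(0,2\beta)$, form the same class.

### 3.1. Proof of Theorem 1

The forward implication is part of Fact 1. For the converse, assume $\mathcal G(T)\subseteq\Omega=\mathrm{Disk}(\theta_1)\mathrm{Disk}(\theta_2)$. Define
$$
a(z)=\theta_2(c_1z-p_1c_2),\qquad h(z)=|z|^2-2c_1c_2\operatorname{Re}z+p_1(c_2^2+\theta_2^2),
$$
and let $A=a(T)$ and $H=h[T]$. For $x,u\in\mathcal H$ and $y=c_2x+\theta_2u$, expanding the squares gives
$$
\theta_1^2\|y\|^2-\|Tx-c_1y\|^2=2\langle Ax,u\rangle-\langle Hx,x\rangle+p_1\theta_2^2\big(\|x\|^2-\|u\|^2\big).\tag{1}
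$$
We look for a linear nonexpansive $U$ that makes (1) nonnegative when $u=Ux$.

There are four steps, and the first three assume $\theta_1\ge\theta_2$. Step 1 describes $\Omega$ by circle functions. Step 2 locates the real spectrum of $T$. Step 3 constructs the factors. Step 4 treats $\theta_1<\theta_2$.

**Step 1.** We claim that
$$
\Omega=\{z\mid h(z)\le2|a(z)|\}=\bigcap_{s>0}\{z\mid q_s(z)\ge0\},\qquad q_s=s|a|^2-h+1/s.\tag{2}
$$
The second equality follows by minimizing over $s$. For the first, apply (1) to multiplication by $z$ on $\mathbb C$, with $x=1$. It shows that $z\in\mathrm{Disk}(\theta_1)(c_2+\theta_2u)$ if and only if
$$
2\operatorname{Re}\big(a(z)\bar u\big)-h(z)+p_1\theta_2^2(1-|u|^2)\ge0.\tag{3}
$$
If $h(z)\le2|a(z)|$, then (3) holds for some $|u|=1$, so $z\in\Omega$.

Conversely, let $z\in\Omega$, so that (3) holds for some $|u|\le1$. If $p_1\le0$, this gives $h(z)\le2|a(z)|$. If $p_1>0$, neither disk contains $0$. The disk $z/\mathrm{Disk}(\theta_1)$ then subtends the angle $2\arcsin\alpha_1$ at the origin, while $\mathrm{Disk}(\theta_2)$ subtends $2\arcsin\alpha_2\le2\arcsin\alpha_1$. So the first disk meets the second without lying in its interior, and hence meets its boundary. We may therefore take $|u|=1$ in (3), and again $h(z)\le2|a(z)|$.

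**Step 2.** For real $z$,
$$
h-2a=(z-1)(z-p_1),\qquad h+2a=(z-p_2)(z-p_1p_2).
$$
Hence $\Omega\cap\mathbb R=[p_1,1]\cup p_2[p_1,1]$, which is an interval because $p_1\le p_2<1$.

For real $\lambda\notin\Omega$, we have $\|(T-\lambda I)x\|=|z_x-\lambda|\|x\|\ge\operatorname{dist}(\lambda,\Omega)\|x\|$. Also, $T-\lambda I$ is invertible for large $|\lambda|$. By continuation along the two rays of $\mathbb R\setminus\Omega$, it is invertible for every real $\lambda\notin\Omega$.

In particular, suppose $\theta_1>1/2$ and $\theta_1>\theta_2$. Then $\Omega\cap\mathbb R=[p_1,1]$, and the zero $p_1c_2/c_1$ of $a$ is smaller than $p_1$. So $A$ is invertible in this case.

**Step 3.** Let $P(\lambda)=I+\lambda^2H+\lambda^4A^*A$ on the complexification of $\mathcal H$. By (2), $P(i\omega)=\omega^2q_{\omega^2}[T]\succeq0$ for $\omega\ne0$. Lemma 1 gives a factor $G(\lambda)=I+\lambda G_1+\lambda^2F$ with real coefficients. Comparing the coefficients of $\omega^4$ and $\omega^2$ yields
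$$
F^*F=A^*A,\qquad F+F^*=H+G_1^*G_1 .
$$
The first identity shows that $Fx\mapsto Ax$ defines an isometry on $\overline{\operatorname{ran}F}$. We extend it to a linear operator $U$ on $\mathcal H$ as follows.

- If $\theta_1\le1/2$, let $U$ vanish on $(\operatorname{ran}F)^\perp$.
- If $\theta_1>1/2$ and $\dim\mathcal H<\infty$, let $U$ be any orthogonal extension.
- If $\theta_1>1/2$ and $\dim\mathcal H=\infty$, then $\theta_1>\theta_2$. By Step 2 and Lemma 1, $A$ and $F$ are invertible, and $U=AF^{-1}$ is orthogonal.

In each case $\|U\|\le1$, $U^*UF=F$, and $p_1(\|x\|^2-\|Ux\|^2)\ge0$. Moreover,
$$
2\langle Ax,Ux\rangle=2\langle UFx,Ux\rangle=2\langle Fx,x\rangle\ge\langle Hx,x\rangle .
$$
Let $N_2=c_2I+\theta_2U$. By (1), $\|Tx-c_1N_2x\|\le\theta_1\|N_2x\|$ for all $x$. So the map $N_2x\mapsto(Tx-c_1N_2x)/\theta_1$ is well defined and extends to a linear nonexpansive $V$ on $\mathcal H$. With $N_1=c_1I+\theta_1V$, we have $T=N_1N_2$.

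**Step 4.** Let $\theta_1<\theta_2$. Since $\Omega$ is symmetric in the coefficients, Steps 1 and 2 apply with the indices exchanged. We show that $q_s[T]\succeq0$ implies $q_s[T^*]\succeq0$.

This is clear if $q_s$ has no quadratic term. Otherwise, write $q_s(z)=\kappa(|z-\lambda|^2-\rho)$ with $\kappa,\lambda,\rho$ real. If $\kappa<0$, the condition reads $\|T-\lambda I\|^2\le\rho$. If $\kappa>0$ and $\rho\le0$, it always holds. If $\kappa,\rho>0$, then $q_s(\lambda)<0$, so $T-\lambda I$ is invertible by Step 2, and the condition reads $\|(T-\lambda I)^{-1}\|^2\le1/\rho$. Each of these conditions passes to the adjoint.

Thus $\mathcal G(T^*)\subseteq\Omega$. Step 3 gives $T^*\in\mathcal N^{\rm lin}_{\theta_2}\mathcal N^{\rm lin}_{\theta_1}$, and taking adjoints finishes the proof. ∎

### 3.2. Proof of Corollaries 1 and 2

For $\theta_1=\theta_2=1/2$, the inequality in (2) is $2|z|^2\le\operatorname{Re}z+|z|$. This proves Corollary 1.

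For Corollary 2, note first that adjacent coefficients can be exchanged. This is trivial if they are equal or one of them is zero, and otherwise it follows from Theorem 1.

Next, a majorized vector is obtained from the majorizing one by finitely many transfers, each of which moves two entries closer together and keeps their sum [12, Lemma 2.B.1]. So it suffices to treat $m=2$ with
$$
\alpha_1'+\alpha_2'=\alpha_1+\alpha_2,\qquad\alpha_1'\alpha_2'<\alpha_1\alpha_2 .
$$
If $\alpha_1'\alpha_2'=0$, the claim is the theorem of Ogura and Yamada [13], which states that $\mathcal N_{\theta_1}\mathcal N_{\theta_2}\subseteq\mathcal N_\theta$ for $\theta/(1-\theta)=\alpha_1+\alpha_2$.

Otherwise, let $\Omega'$ and $\tilde f$ be the region and function of Fact 1 for $\theta_1',\theta_2'$. Since $\tilde f\le f$, we have $\partial\Omega\subseteq\{\tilde f\le0\}\subseteq\Omega'$. The connected unbounded set $\mathbb C\setminus\Omega'$ misses $\partial\Omega$, so it misses $\Omega$. Hence $\Omega\subseteq\Omega'$. Finally, $\alpha_1'\ne\alpha_2'$ because their product is not maximal, so Theorem 1 applies to $\theta_1',\theta_2'$ in every dimension. ∎

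### 3.3. Proof of Theorem 2

Give $\mathcal H$ a complex structure, and write $c=1-\theta$ and $p=1-2\theta<0$. Step 1 constructs $T=pI+E$. Step 2 shows that $E$ has dense range. Step 3 excludes a factorization.

**Step 1.** Take an orthonormal basis that contains $e_0,e_1,e_2,\dots$, and define
$$
Fe_j=\delta2^{-j}e_j\quad(j\ge1),\qquad Fe_0=\delta\sum_{j\ge1}2^{-j}e_j,
$$
with $Fe=\delta e$ for any remaining basis vectors. Choose $\delta>0$ so that $\|F\|\le2\theta(\theta-c)$. The operator $F$ is injective, because a vector in its kernel has equal coordinates along $e_1,e_2,\dots$, opposite to its coordinate along $e_0$.

The self-adjoint operator $B=\big(F^*F-\theta c(F+F^*)\big)/(2\theta^2)$ satisfies $|\langle Bx,x\rangle|\le\|Fx\|\|x\|$. Hence $I+2\omega B+\omega^2F^*F\succeq0$ for real $\omega$. By Lemma 1 with $d=1$, this polynomial equals $(I+\omega E)^*(I+\omega E)$ for some $E$. Thus
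$$
E^*E=F^*F,\qquad 2\theta^2\langle Ex,x\rangle=\|Fx\|^2-2\theta c\langle Fx,x\rangle.\tag{4}
$$
Let $T=pI+E$. In the present case $a(z)=\theta c(z-p)$ and $h(z)=|z-p|^2-2\theta^2\operatorname{Re}(z-p)$. So $A=\theta cE$ and
$$
\langle Hx,x\rangle=2\theta c\langle Fx,x\rangle\le2\|Ax\|\|x\| .
$$
By (2), $\mathcal G(T)\subseteq\Omega$.

**Step 2.** By (4), $\langle Ex,x\rangle\ge-\kappa\|Ex\|\|x\|$ with $\kappa=c/\theta<1$. Therefore $\|(E+tI)x\|^2\ge(1-\kappa^2)t^2\|x\|^2$ for $t>0$, and $E+tI$ is invertible by continuation from large $t$.

Let $y\perp\operatorname{ran}E$. The vectors $x_t=t(E+tI)^{-1}y$ are bounded and satisfy $\langle x_t,y\rangle=\|y\|^2$. Also, $Ex_t=t(y-x_t)\to0$ as $t\to0$. A weak cluster point of $x_t$ thus lies in $\ker E=\{0\}$, and so $y=0$.

By (4), $Fx\mapsto Ex$ extends to an isometry $V$ from $\overline{\operatorname{ran}F}=(\mathbb Ce_0)^\perp$ onto $\overline{\operatorname{ran}E}=\mathcal H$.

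**Step 3.** Suppose $T=N_1N_2$, where $N_1$ is $\theta$-averaged and $N_2=cI+\theta U$ with $U$ nonexpansive. For any increment $u=U(y+x)-U(y)$, the left side of (1) is nonnegative, so
$$
2\theta c\big(\langle Ex,u\rangle-\langle Fx,x\rangle\big)\ge|p|\theta^2\big(\|x\|^2-\|u\|^2\big)\ge0.\tag{5}
$$
Let $x$ be a complex multiple of a basis vector other than $e_0$. Then $\langle Fx,x\rangle=\|Ex\|\|x\|$, and equality in the Cauchy–Schwarz inequality forces $u=Vx$. Adding such increments and taking limits gives $U(y+x)=U(y)+Vx$ for all $x\in(\mathbb Ce_0)^\perp$.

Let $u_0=U(e_0)-U(0)$. Then $\|u_0+Vx\|^2\le1+\|x\|^2$ for all such $x$. Since $V$ is an isometry onto $\mathcal H$, this forces $u_0=0$. Now (5) with $x=e_0$ and $u=0$ reads $0\ge|p|\theta^2$, a contradiction. ∎

## 4. Failure of factorization for nonlinear operators and longer compositions

We now show that Theorem 1 needs both linearity and two factors, even if the factors may act on a larger space. Say that $T\colon\mathbb R^4\to\mathbb R^4$ *factors with coefficients* $\theta_1,\dots,\theta_m$ if there are a Hilbert space $\mathcal K\supseteq\mathbb R^4$ and $\theta_k$-averaged operators $N_k$ on $\mathcal K$, possibly nonlinear, with $N_m\cdots N_1=T$ on $\mathbb R^4$. In this section, the factors are numbered in the order in which they act.

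**Theorem 3.** *For all $\theta_1,\theta_2\in(0,1)$, there is a continuous piecewise linear operator on $\mathbb R^4$ whose SRG lies in $\mathrm{Disk}(\theta_1)\mathrm{Disk}(\theta_2)$ and which does not factor with coefficients $\theta_1,\theta_2$.*

**Theorem 4.** *For all $m\ge3$ and $\theta_1,\dots,\theta_m\in(0,1)$, there is a matrix in $\mathbb R^{4\times4}$ whose SRG lies in $\mathrm{Disk}(\theta_1)\cdots\mathrm{Disk}(\theta_m)$ and which does not factor with coefficients $\theta_1,\dots,\theta_m$.*

### 4.1. Matrices whose SRG touches the boundary twice

Both proofs use the same construction. Let $m\ge2$, let $\Omega=\mathrm{Disk}(\theta_1)\cdots\mathrm{Disk}(\theta_m)$, and identify $\mathbb R^4$ with $\mathbb C^2$. Step 1 describes $\Omega$ near $1$. Step 2 finds a nonnormal matrix whose SRG touches $\partial\Omega$ at two points of the upper half-plane. Step 3 shows that these contacts determine the factors.

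**Step 1.** Near $1$, the set $\mathrm{Disk}(\theta_k)$ is given by $-\log|z|\ge\ell_k(\arg z)$, where
$$
\ell_k(t)=-\log\Big(c_k\cos t+\sqrt{\theta_k^2-c_k^2\sin^2t}\Big).
$$
Since $\ell_k''(0)=1/\alpha_k$, this function is strictly convex near $0$. Note also that a point of $\mathrm{Disk}(\theta_k)$ with modulus near $1$ is itself near $1$.

For small $\psi$, define
$$
\varphi_k=\arcsin(\alpha_k\sin\psi),\qquad\Phi_k=\varphi_1+\dots+\varphi_k,\qquad n_k=c_k+\theta_ke^{i(\varphi_k+\psi)},\qquad\zeta=n_1\cdots n_m,
$$
with $\Phi_0=0$. Since $c_k\sin\varphi_k=\theta_k\sin\psi$, we have $\arg n_k=\varphi_k$ and $\ell_k'(\varphi_k)=\tan\psi$. So, for small $t_1,\dots,t_m$,
$$
\sum_k\ell_k(t_k)\ge-\log|\zeta|+\tan\psi\,\Big(\sum_kt_k-\Phi_m\Big),\tag{6}
$$
with equality only if $t_k=\varphi_k$ for all $k$. It follows that a point near $1$ with argument $\Phi_m$ lies in $\Omega$ exactly when its modulus is at most $|\zeta|$. Thus $\zeta$ parameterizes $\partial\Omega$ near $1$.

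Let $\sigma_k=\alpha_1+\dots+\alpha_k$, with $\sigma_0=0$, and let $\nu=\sum_k\alpha_k^3$. Circle functions are affine in the coordinates
$$
\xi=1-|z|^2,\qquad\eta=\sigma_m\xi-|1-z|^2 .
$$
Write $s=\sin\psi$ and $L=-\log|\zeta|$. From $dL=\tan\psi\,d\Phi_m$, we get
$$
\Phi_m=\sigma_ms+\tfrac{\nu}{6}s^3+O(s^5),\qquad L=\tfrac{\sigma_m}{2}s^2+\tfrac{\sigma_m+\nu}{8}s^4+O(s^6).
$$
The coordinates of $\zeta$ are analytic in $s^2$, with $\xi=\sigma_ms^2+O(s^4)$ and
$$
\eta=2|\zeta|(\sigma_m\sinh L-\cosh L+\cos\Phi_m)=\tfrac{1}{12}\sigma_m(\sigma_m^3-\nu)s^4+O(s^6).
$$
Since $m\ge2$, we have $\sigma_m^3>\nu$. Therefore, near $1$, the region $\Omega$ is given by $\eta\ge\eta_0(\xi)$ for an analytic function $\eta_0$ with $\eta_0''>0$.

**Step 2.** Fix small $0<\psi'<\psi$, and mark the quantities belonging to $\psi'$ with a prime. In the $(\xi,\eta)$-plane, let $g_1$ and $g_2$ be affine functions vanishing on the tangents to the graph of $\eta_0$ at $\zeta$ and $\zeta'$, respectively. Normalize them by $g_1(\zeta')=g_2(\zeta)=1$. Let $g_0\ne0$ be an affine function vanishing on the chord from $\zeta$ to $\zeta'$.

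These three functions are a basis of the circle functions. Define a linear map $\Lambda_\varepsilon$ by
$$
\Lambda_\varepsilon(g_1)=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad
\Lambda_\varepsilon(g_2)=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
\Lambda_\varepsilon(g_0)=\begin{bmatrix}0&\varepsilon\\\varepsilon&0\end{bmatrix}.
$$
Then $\Lambda_0(q)=q[T_0]$ for $T_0=\operatorname{diag}(\zeta,\zeta')$. For small $\varepsilon$, let $S=\Lambda_\varepsilon(1)^{-1/2}$.

The map $T\mapsto(T+T^*,T^*T)$, from $\mathbb C^{2\times2}$ to pairs of Hermitian matrices, is a local diffeomorphism at $T_0$. Indeed, the real dimensions agree, and a matrix $Z$ in the kernel of the derivative satisfies $T_0^*Z=ZT_0$. This forces $Z=0$, because $\zeta$ and $\zeta'$ lie in the open upper half-plane. So there are matrices $T=T_\varepsilon$, tending to $T_0$ as $\varepsilon\to0$, such that
$$
q[T]=S\Lambda_\varepsilon(q)S\qquad\text{for every circle function }q.
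$$

For a unit vector $y$ with $Sy=(y_1,y_2)$, we have
$$
g_1(z_y)=|y_2|^2,\qquad g_2(z_y)=|y_1|^2,\qquad g_0(z_y)=2\varepsilon\operatorname{Re}(\bar y_1y_2).
$$
Thus $g_1,g_2\ge0$ and $g_0^2\le4\varepsilon^2g_1g_2$ on $\mathcal G(T)$.

As $\varepsilon\to0$, the points of $\mathcal G(T)$ approach the chord uniformly, and the open chord lies strictly above the graph of $\eta_0$. In a fixed neighborhood of $\zeta$, the pair $(g_0,g_1)$ is a coordinate system in which $\Omega$ contains $\{g_1\ge Cg_0^2\}$ for some constant $C$. The same holds near $\zeta'$ with $g_2$. Hence $\mathcal G(T)\subseteq\Omega$ for small $\varepsilon$.

Let $x$ and $x'$ be the unit vectors along $S^{-1}e_1$ and $S^{-1}e_2$. They tend to $e_1$ and $e_2$, and they satisfy $z_x=\zeta$ and $z_{x'}=\zeta'$. For small $\varepsilon>0$, the matrix $T$ is invertible. It is not normal, since the matrices $q[T]$ span three real dimensions and so cannot be diagonalized simultaneously.

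**Step 3.** Define the unit vector $x^\perp$, with $\langle x,x^\perp\rangle=0$, by $Tx=(\operatorname{Re}\zeta)x+(\operatorname{Im}\zeta)x^\perp$. Let $\gamma(t)=x\cos t+x^\perp\sin t$, and define $\gamma'$ in the same way from $x'$ and $\zeta'$.

**Lemma 2.** *Let $N_k$ be $\theta_k$-averaged operators on $\mathcal K\supseteq\mathbb C^2$ with $N_m\cdots N_1=T$ on a nonempty open convex set $W\subseteq\mathbb C^2$. Then the conditions*
$$
U_k\gamma(\Phi_{k-1})=\gamma(\Phi_k+\psi),\qquad U_k\gamma'(\Phi'_{k-1})=\gamma'(\Phi'_k+\psi')\tag{7}
$$
*uniquely define unitary matrices $U_k\in\mathbb C^{2\times2}$. Moreover, $T=(c_mI+\theta_mU_m)\cdots(c_1I+\theta_1U_1)$, and $N_1$ is affine on $W$ with linear part $c_1I+\theta_1U_1$.*

*Proof.* Take two points of $W$ that differ by $\tau x$, with $\tau\in\mathbb C\setminus\{0\}$. Let $y_k$ be the difference of their images under $N_k\cdots N_1$, so that $y_0=\tau x$ and $y_m=\tau Tx$. Each ratio $\|y_k\|/\|y_{k-1}\|$ lies in $[|\zeta|,1]$, so the angles $t_k=\angle(y_{k-1},y_k)$ are small. Averagedness and the triangle inequality for angles give
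$$
\sum_k\ell_k(t_k)\le\sum_k\log\frac{\|y_{k-1}\|}{\|y_k\|}=-\log|\zeta|,\qquad\sum_kt_k\ge\Phi_m .
$$
By (6), both are equalities, $t_k=\varphi_k$, and $\|y_k\|=|n_k|\|y_{k-1}\|$. The directions of the $y_k$ therefore lie in order on the shortest spherical arc between those of $y_0$ and $y_m$. That is,
$$
y_k=\tau|n_1\cdots n_k|\,\gamma(\Phi_k).
$$

The same argument applies to $x'$. Since $x,x'$ is a complex basis, $N_k\cdots N_1$ is affine on $W$ with a complex linear part $M_k\in\mathbb C^{2\times2}$, where $M_0=I$ and $M_m=T$. Each $M_k$ is invertible because $\|M_ky\|\ge\|Ty\|$. The matrix $U_k=(M_kM_{k-1}^{-1}-c_kI)/\theta_k$ is nonexpansive, and it satisfies (7) by the definition of $n_k$. Hence $I-U_k^*U_k\succeq0$ vanishes on the basis $M_{k-1}x,M_{k-1}x'$, and $U_k$ is unitary. ∎

### 4.2. Proof of Theorem 3

Take $T$ from Section 4.1 with $m=2$. In a suitable orthonormal basis $e_1,e_2$, we have $T=T^{(1)}$, where
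$$
T^{(t)}=\begin{bmatrix}\lambda_1&bt\\0&\lambda_2\end{bmatrix},\qquad b\ne0 .
$$
Let $q_s$ be one of the circle functions that describe $\Omega$ in (2). The diagonal entries and the determinant of $q_s[T^{(t)}]$ are affine in $|t|^2$. They are nonnegative at $t=1$, and also at $t=0$ because $\lambda_1,\lambda_2\in\mathcal G(T)$. Hence $\mathcal G(T^{(t)})\subseteq\Omega$ for all complex $t$ with $|t|\le1$.

Define
$$
\widetilde T(z_1,z_2)=\big(\lambda_1z_1+b\chi(z_2),\ \lambda_2z_2\big),\qquad\chi(z)=|\operatorname{Re}z|+i|\operatorname{Im}z| .
$$
Since $\chi$ is nonexpansive, each difference $\widetilde Ty-\widetilde Ty'$ equals $T^{(t)}(y-y')$ for some $|t|\le1$. So $\mathcal G(\widetilde T)\subseteq\Omega$.

Suppose $\widetilde T=N_2N_1$ on $\mathbb C^2$, with $\theta_k$-averaged $N_k$ on $\mathcal K$. Let $W=\{\operatorname{Re}z_2>0,\ \operatorname{Im}z_2>0\}$, and let $J=\operatorname{diag}(1,-1)$, extended by the identity to $\mathcal K$. Both $\widetilde T$ and $J\widetilde TJ$ equal $T$ on $W$. Apply Lemma 2 to the $N_k$ and to the $JN_kJ$. It shows that $N_1$ is affine on $W$ with linear part $M=c_1I+\theta_1U_1$, and affine on $JW$ with linear part $JMJ$.

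The points $(t,1+i)\in W$ and $(t,-1-i)\in JW$ stay at a fixed distance as $t\to\infty$. Since $N_1$ is nonexpansive, $Me_1=JMJe_1=JMe_1$. So $M$ is upper triangular, and so is $TM^{-1}=c_2I+\theta_2U_2$. Both matrices are normal, hence diagonal. This contradicts $b\ne0$. ∎

### 4.3. Proof of Theorem 4

Take $T=T_\varepsilon$ from Section 4.1 with $\sin\psi=2s$ and $\sin\psi'=s$, and suppose that it factors. Step 1 derives one linear equation from each factor. Step 2 shows that three of these equations are independent for small $s$. Step 3 reaches a contradiction for small $\varepsilon$.

**Step 1.** Let $v=(x-ix^\perp)/2$ and $w=(x+ix^\perp)/2$, and define $v',w'$ likewise. Then $\gamma(t)=e^{it}v+e^{-it}w$ and $(v,w)=(v',w')=0$. As $\varepsilon\to0$, we have $v\to e_1$, $v'\to e_2$, and $w,w'\to0$.

By Lemma 2, $U_k$ preserves the Hermitian product of the two vectors in (7). Expanding this product gives
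$$
D_k^-(v,v')+D_k^+(v,w')+\overline{D_k^+}(w,v')+\overline{D_k^-}(w,w')=0,\tag{8}
$$
where
$$
D_k^\pm=2i\,e^{i(\mu_k\pm\mu_k')}\sin(\beta_k\pm\beta_k'),\qquad\beta_k=\frac{\varphi_k+\psi}{2},\qquad\mu_k=\Phi_{k-1}+\beta_k .
$$
The coefficients $D_k^\pm$ do not depend on $\varepsilon$.

**Step 2.** We show that the rows $(D_k^-,D_k^+,\overline{D_k^+})$, for $k=1,2,3$, are linearly independent when $s>0$ is small. From $\tan\beta_k=(\sin\varphi_k+\sin\psi)/(\cos\varphi_k+\cos\psi)$, we get
$$
\frac{\sin(\beta_k-\beta_k')}{\sin(\beta_k+\beta_k')}=\frac{\tan\beta_k-\tan\beta_k'}{\tan\beta_k+\tan\beta_k'}=\frac{1+(1+\alpha_k^2)s^2}{3}+O(s^4).
$$
With $\tau_k=(\sigma_{k-1}+\sigma_k+1)/2$, we also have $\mu_k=2\tau_ks+O(s^3)$ and $\mu_k'=\tau_ks+O(s^3)$.

Divide row $k$ by $2i\sin(\beta_k+\beta_k')$, multiply the first column by $3$, and recombine the last two columns into a cosine and a sine. Up to $O(s^3)$, the row becomes
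$$
\Big(1+i\tau_ks+\big(1+\alpha_k^2-\tfrac12\tau_k^2\big)s^2,\quad1-\tfrac92\tau_k^2s^2,\quad3\tau_ks\Big).
$$
Subtracting the second column and $i/3$ times the third from the first leaves $(1+\alpha_k^2+4\tau_k^2)s^2+O(s^3)$. Since $\alpha_k=\sigma_k-\sigma_{k-1}$, the determinant is a nonzero constant times
$$
s^3\det\big[\,1,\ \ \sigma_{k-1}+\sigma_k,\ \ \sigma_{k-1}^2+\sigma_k^2\,\big]_{k=1,2,3}+O(s^4).
$$
The last determinant equals $(\alpha_1+\alpha_2)(\alpha_2+\alpha_3)(\alpha_1+\alpha_3)>0$. Fix $s$ small enough that the rows are independent.

**Step 3.** By (8) and Step 2, there is a constant $C$, independent of $\varepsilon$, such that
$$
|(v,v')|+|(v,w')|+|(w,v')|\le C\,|(w,w')| .
$$
In $\mathbb C^2$, the relations $(v,w)=(v',w')=0$ imply
$$
|(w,w')|=\frac{\|w\|\|w'\|}{\|v\|\|v'\|}\,|(v,v')| .
$$
For small $\varepsilon$, the fraction is less than $1/C$, so all four products vanish. Hence $(x,x')=(Tx,x')=(x,Tx')=0$, and $T$ is diagonal in the orthonormal basis $x,x'$. But $T$ is not normal, a contradiction. ∎

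## References

[1] C. S. Ballantine and C. R. Johnson, Accretive matrix products, *Linear Multilinear Algebra* 3 (1975).

[2] P. L. Combettes and I. Yamada, Compositions and convex combinations of averaged nonexpansive operators, *J. Math. Anal. Appl.* 425 (2015).

[3] G. Corach and A. Maestripieri, Products of orthogonal projections and polar decompositions, *Linear Algebra Appl.* 434 (2011).

[4] H. Dette and W. J. Studden, Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$, *Linear Algebra Appl.* 345 (2002).

[5] M. A. Dritschel and J. Rovnyak, The operator Fejér–Riesz theorem, arXiv:0903.3639.

[6] P. Giselsson and W. M. Moursi, On compositions of special cases of Lipschitz continuous operators, arXiv:1912.13165.

[7] X. Huang, E. K. Ryu, and W. Yin, Tight coefficients of averaged operators via scaled relative graph, arXiv:1912.01593.

[8] X. Huang, E. K. Ryu, and W. Yin, Scaled relative graph of normal matrices, arXiv:2001.02061.

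[9] A. B. Kurzhanski and I. Vályi, *Ellipsoidal Calculus for Estimation and Control*, Birkhäuser, 1997.

[10] J. Lee, S. Yi, and E. K. Ryu, Convergence analyses of Davis–Yin splitting via scaled relative graphs, arXiv:2207.04015.

[11] C.-K. Li, D. C. Pelejo, and K.-Z. Wang, Product of two positive contractions, arXiv:1512.05384.

[12] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[13] N. Ogura and I. Yamada, Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping, *Numer. Funct. Anal. Optim.* 23 (2002).

[14] R. Pates, The scaled relative graph of a linear operator, arXiv:2106.05650.

[15] M. Rosenblum, Vectorial Toeplitz operators and the Fejér–Riesz theorem, *J. Math. Anal. Appl.* 23 (1968).

[16] E. K. Ryu, R. Hannah, and W. Yin, Scaled relative graph: nonexpansive operators via 2D Euclidean geometry, arXiv:1902.09788.
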